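# A SMOOTHED POLYNOMIAL BOUND ON THE NUMBER OF BOTTLENECKS IN CONTINUOUS LINEAR PROGRAMS WITH A FIXED NUMBER OF CAPITAL GOODS

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bottleneck problem one maximizes $\int_0^T a\cdot z\,dt$ over bounded measurable $z\ge0$ with $Bz(t)\le c+\int_0^tCz\,ds$. Here $B$ and $C$ are $M\times N$ matrices, and all data are constant. The problem has $r$ capital goods if $C=UG$, where $U$ is $M\times r$ and $G$ is $r\times N$. An arc of a solution is an interval of time on which one basis is in force. For non-negative data the number of arcs can be exponential when $r=1$ and infinite when $r=4$. We show that, for fixed $r$, a small random perturbation makes it polynomial.

**THEOREM.** *Hypothesis:* $1\le r\le\min(M,N)$, and the entries of $B,U,G,a,c$ are independent normal variables with means in $[-1,1]$ and standard deviation $\sigma\in(0,1]$. *Conclusion:* For $0<\eta<1$ the following holds outside an event of probability at most $\eta$. If $B,U,G,c$ are non-negative, then for every $T$ the primal and dual optimal solutions are unique, and they consist of at most
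$$\lceil T\rceil\Big(\frac{M+N}{\sigma\eta}\Big)^{O(r^2)}$$
arcs.

## TABLE OF CONTENTS

1. Preface
2. Statement of the Theorem
3. Economic Motivation: Two Examples
4. A Static Version of the Problem
5. On the Rotation of a Trajectory
6. The Main Lemma
7. Boundedness and the Absence of Degenerate Intervals
8. Conditioning of the Optimal Bases
9. Proof of the Theorem
10. Related Results
11. Bibliography

## 1. PREFACE

Bottleneck problems are traditionally solved by joining finitely many regimes of production and certifying the result with prices. Tyndall's duality theorem [1] shows that the prices exist. It gives no information on the number of regimes. Our main result bounds this number in the smoothed sense of Spielman and Teng [2]. For a fixed number of capital goods, the bound is polynomial in the numbers of activities and constraints, in the reciprocal size of the perturbation, and in the reciprocal failure probability. It is linear in the horizon.

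Section 2 states the theorem. Section 3 shows what can happen without a perturbation and describes earlier work.

The proof has to overcome two difficulties. First, a solution may return to the same basis many times, so it is not enough to count bases. This is dealt with in Sections 4–6, where a deterministic main lemma bounds the number of arcs by a power of a condition number. Second, the optimal path depends on the perturbation, and so do the bases that it meets. Sections 7 and 8 therefore verify the conditioning hypotheses for all stocks and prices at once. Section 9 assembles the proof, and Section 10 records some further consequences and what remains open.

## 2. STATEMENT OF THE THEOREM

Let $B,C$ be real $M\times N$ matrices, let $a\in\mathbb R^N$ and $c\in\mathbb R^M$, and put $n=M+N$. Vectors are treated as rows or columns as the context requires. The symbol $|\cdot|$ denotes the euclidean norm of a vector or the size of a set, and $\|\cdot\|$ denotes the operator norm. All constants implied by $O(\cdot)$ are absolute.

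**PRIMAL PROBLEM.** Maximize $\int_0^Ta\cdot z\,dt$ over bounded measurable $z\ge0$ satisfying
$$Bz(t)\le x(t):=c+\int_0^tCz\,ds,\qquad 0\le t\le T.$$

**DUAL PROBLEM.** Minimize $\int_0^Tw\cdot c\,dt$ over bounded measurable $w\ge0$ satisfying
$$w(t)B\ge q(t):=a+\int_t^TwC\,ds,\qquad 0\le t\le T.$$

We adjoin the slack variables and write
$$y=(z,\;x-Bz),\qquad v=(wB-q,\;w),\qquad E=(B\;\;I),\qquad E^*=(-I\;\;B^{\mathsf T}).$$
Thus $y,v\in\mathbb R^n$ are non-negative, $Ey=x$, and $E^*v=q$.

We use the following result of Tyndall [1, Theorems 1 and 3].

*Suppose that $B,C,c\ge0$, that $C\ne0$, and that each column of $B$ has a positive entry. Then both problems have optimal solutions, and a feasible pair is optimal exactly when $y(t)\cdot v(t)=0$ almost everywhere.*

A *basis* is a set $\beta\subset\{1,\dots,n\}$ of size $M$ for which the matrix $E_\beta$ of the corresponding columns is nonsingular. Its complement is always written $\nu$.

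An *arc* of an optimal pair is an open interval on which, for a single basis $\beta$, we have $y_\nu=0$ and $v_\beta=0$ almost everywhere. On an arc, $x$ and $q$ solve linear differential equations with constant coefficients, so $z$ and $w$ are given by matrix exponentials. The pair *consists of $K$ arcs* if $[0,T]$ is the union of $K$ arcs and their endpoints. Functions that agree almost everywhere are identified.

**THEOREM 1.**

*Hypothesis:*

I. $C=UG$, where $U$ is $M\times r$, $G$ is $r\times N$, and $1\le r\le\min(M,N)$.

II. The entries of $B,U,G,a,c$ are independent normal variables with arbitrary means in $[-1,1]$ and common standard deviation $\sigma\in(0,1]$.

*Conclusion:* For each $\eta\in(0,1)$ the following holds outside an event of probability at most $\eta$. If $B,U,G,c$ are non-negative, then for every $T>0$ each of the two problems has exactly one optimal solution, and the optimal pair consists of at most
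$$\lceil T\rceil\Big(\frac{n}{\sigma\eta}\Big)^{O(r^2)}$$
arcs.

**REMARK.** There are at most $2n^2$ entries. Hence the non-negativity condition holds with probability at least $1-\eta$ as soon as the means of the entries of $B,U,G,c$ are at least $\sigma\sqrt{2\log(2n^2/\eta)}$.

## 3. ECONOMIC MOTIVATION: TWO EXAMPLES

In the factorization $C=UG$, the vector $Gz$ lists the rates at which $r$ capital goods are built. The matrix $U$ tells how much each capital good adds to each of the $M$ capacities. One arc gives way to the next when the set of activities in use, or the set of exhausted capacities, changes. Both examples below satisfy the hypotheses of Tyndall's theorem, and in both $T=1$.

**EXAMPLE 1.** *One capital good can give exponentially many arcs.* Take activities $z_0,u_0,\bar u_0,\dots,u_d,\bar u_d$, subject to
$$z_0\le1,\qquad u_0\le\int_0^tz_0,\qquad u_k+\bar u_k\le1\quad(k\le d),$$
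$$u_{k+1}+2u_k\le2,\qquad u_{k+1}+2\bar u_k\le2\quad(k<d).$$
Give the activities positive values that decrease, in the order listed, so rapidly that maximization at each instant is lexicographic. This is possible because there are finitely many bases.

An optimal plan then has $z_0=1$, $u_0=t$, $\bar u_k=1-u_k$, and $u_{k+1}=2\min(u_k,1-u_k)$. Thus $u_d$ has $2^d$ linear pieces, while $n=5d+6$. Exponential behavior of this kind in parametric linear programming is due to Murty [3].

**EXAMPLE 2.** *Four capital goods can give infinitely many arcs.* A mill divides its output between two tool industries. Each of these builds one kind of machine, and the final product needs both kinds:
$$z_1+z_2\le1,\qquad z_3\le\gamma_3+\int_0^tz_1,\qquad z_4\le\gamma_4+\int_0^tz_2,$$
$$z_5\le\gamma_5+\int_0^tz_3,\qquad z_5\le\gamma_6+\int_0^tz_4.$$
We maximize $\int_0^1z_5$. Once $z_1$ is chosen, it is best to make the other variables as large as possible. The return is then a constant minus $\frac12\int_0^1|f|$, where $f$ is the difference of the last two capacities and $f''=2z_1-1$. This is a variant of Fuller's problem treated by Marchal [4]. We include a short solution.

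For $\zeta>1$ let $\chi(s)=(-1)^k$ on $(\zeta^{2k},\zeta^{2k+2})$, $k\in\mathbb Z$. Define $F$ by $F''=\chi$ and $F(0)=F'(0)=0$. The relation $F(\zeta^2s)=-\zeta^4F(s)$ gives
$$F'(1)=-\frac{\zeta^2-1}{\zeta^2+1},\qquad F(1)=-\frac{(\zeta^2-1)^3}{2(\zeta^2+1)(\zeta^4+1)},$$
and therefore
$$\frac{2F(\zeta)}{(\zeta-1)^2}=1-\frac{2(\zeta+1)}{\zeta^2+1}-\frac{(\zeta-1)(\zeta+1)^3}{(\zeta^2+1)(\zeta^4+1)}.$$
The right side tends to $-1$ as $\zeta\to1$ and to $1$ as $\zeta\to\infty$. Choose $\zeta$ so that it vanishes. Since $F$ is convex on $[1,\zeta^2]$ and $F(1)<0$, we get $\operatorname{sgn}F(s)=\chi(s/\zeta)$.

Put $\bar f(t)=F(1-t)$ and $p(t)=\zeta^2F((1-t)/\zeta)$. Choose the $\gamma_i>0$ so that $f$ and $f'$ agree with $\bar f$ and $\bar f'$ at $0$. We have $p''=\operatorname{sgn}\bar f$, $\operatorname{sgn}p=-\bar f''$, and $p(1)=p'(1)=0$. Hence
$$\int_0^1|f|-\int_0^1|\bar f|\ \ge\ \int_0^1p''(f-\bar f)=\int_0^1|p|\,|f''-\bar f''|.$$
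So every optimal plan has $2z_1-1=\chi(1-t)$, which switches infinitely often.

Bellman [5] introduced bottleneck problems, and Lehman [6] and Perold [7] developed simplex methods for them in continuous time. Finiteness of the number of pieces is known for *separated* programs, in which no constraint contains both a rate and an integral. Pullan [8] proved it for piecewise analytic data and a bounded feasible region. Weiss [9] and Shindin and Weiss [10] gave finite algorithms for separated programs with constant coefficients and for their extension to measures. As noted in [10], these classes do not include Bellman's problem of choosing capacities. Çamlıbel, Pang and Shen [11] excluded infinite switching for piecewise linear systems with a continuous right side. The system formed by stocks and prices has a discontinuous right side.

The perturbation in Hypothesis II is that of Spielman and Teng [2], who bounded the expected number of bases along a straight path of objectives chosen in advance. We know of no earlier smoothed bound for bottleneck problems.

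## 4. A STATIC VERSION OF THE PROBLEM

Let $\hat U$ have columns $\hat U_0=c$ and $\hat U_1,\dots,\hat U_r$, the latter being the columns of $U$. Let $\hat G$ have rows $\hat G_0=a$ and $\hat G_1,\dots,\hat G_r$, the latter being the rows of $G$.

A *state* is a pair $(\theta,\varphi)$ of non-zero, non-negative vectors in $\mathbb R^{r+1}$. A *static solution* at this state is a pair $(y,v)$ with
$$Ey=x:=\hat U\theta,\qquad E^*v=q:=\varphi\hat G,\qquad y,v\ge0,\qquad y\cdot v=0.\tag{4.1}$$
Since $y\cdot v=w\cdot x-q\cdot z$, the static solutions are the optimal pairs of the finite program
$$\max\{q\cdot z:\ Bz\le x,\ z\ge0\}$$
and its dual.

When $U,G\ge0$, an optimal pair of the continuous problems is, for almost every $t$, a static solution at the state
$$\theta(t)=\Big(1,\int_0^tGz\Big),\qquad\varphi(t)=\Big(1,\int_t^TwU\Big).\tag{4.2}$$
Note that $\theta'$ is a fixed linear function of $y$, and $\varphi'$ is a fixed linear function of $v$.

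For a set $\beta$ of size $M$, let $B_\beta$ be the square submatrix of $B$ whose columns are the activities in $\beta$ and whose rows are the constraints with slack outside $\beta$. An empty determinant is taken to be $1$. Then
$$|\det E_\beta|=|\det E^*_\nu|=|\det B_\beta|.$$
If $\beta$ is a basis, put $\Gamma=E_\beta^{-1}E_\nu$. Because $E(E^*)^{\mathsf T}=0$, the linear equations in (4.1) are equivalent to
$$y_\beta+\Gamma y_\nu=E_\beta^{-1}x,\qquad v_\nu-\Gamma^{\mathsf T}v_\beta=(E^*_\nu)^{-1}q.\tag{4.3}$$
The basis is *optimal* at $(\theta,\varphi)$ if both right sides are non-negative.

## 5. ON THE ROTATION OF A TRAJECTORY

All intervals in this section have length at most $1$. For a Lipschitz curve $Y$ bounded away from zero, let $\operatorname{rot}Y$ be the length of the spherical curve $Y/|Y|$. The case $\mu=0$ of the next lemma is the Rolle theorem of Khovanskii and Yakovenko [12].

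**LEMMA 1.** *If $Y$ and $Z$ are such curves and $|Y'-Z|\le\mu|Y|$ almost everywhere, then*
$$\operatorname{rot}Y\le\operatorname{rot}Z+\pi+2\mu.$$

**PROOF.** Put $u=Y/|Y|$ and $u_1=Z/|Z|$, and let $\psi$ be the angle between them. Then $u'=f+e$, where $|e|\le\mu$ and
$$f=\frac{|Z|}{|Y|}\big(u_1-(u_1\cdot u)u\big).$$
The vector $f$ points along the great circle from $u$ to $u_1$. Hence $\psi'\le-|f|+\mu+|u_1'|$ almost everywhere on the set where $0<\psi<\pi$. On the remaining set $f=0$, and $\psi'=0$ almost everywhere, so the inequality holds there too. It remains to integrate
$$|u'|\le|f|+\mu\le-\psi'+2\mu+|u_1'|.\qquad∎$$

**LEMMA 2.** *Let $\theta$ be a Lipschitz curve in $\mathbb R^d$, and let $X=L\theta$. Suppose that*
$$|\theta'-A\theta|\le\lambda|X|\quad\text{almost everywhere},$$
*where $A,L$ are constant matrices of norm at most $\lambda$, and $\lambda\ge1$. Let $0<\delta<1$. Then the interval can be cut into at most $2^{O(d)}\lambda^2/\delta$ open subintervals with the following property. On each of them, either $X\equiv0$, or $X$ has no zero and any two values of $X/|X|$ differ by at most $\delta$.*

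**PROOF.** Let $s^d+\alpha_1s^{d-1}+\dots+\alpha_d$ be the characteristic polynomial of $A$. Put
$$A_0=I,\qquad A_j=AA_{j-1}+\alpha_jI,\qquad X_j=LA_j\theta.$$
Then $X_0=X$, and $X_d=0$ by the Cayley–Hamilton theorem. Both $|\alpha_j|$ and $\|A_j\|$ are at most $2^d\lambda^j$. Since
$$X_j'-X_{j+1}=-\alpha_{j+1}X+LA_j(\theta'-A\theta),$$
we obtain, with $\Lambda=2^{d+1}\lambda^2$,
$$|X_j'-X_{j+1}|\le\Lambda^{j+1}|X_0|,\qquad 0\le j<d.\tag{5.1}$$

Append a constant coordinate $\varepsilon>0$ to $X_0$, and a zero coordinate to every other $X_j$. This preserves (5.1). For $0\le j<d$ form the vector with $d$ blocks
$$Y_j=(X_j,\ \Lambda X_{j-1},\ \dots,\ \Lambda^jX_0,\ 0,\dots,0).$$
These curves are bounded away from zero. By (5.1) and $X_d=0$,
$$|Y_j'-Y_{j+1}|\le d\Lambda|Y_j|\quad(j<d-1),\qquad|Y_{d-1}'|\le2d\Lambda|Y_{d-1}|.$$
Thus $\operatorname{rot}Y_{d-1}\le2d\Lambda$. Repeated use of Lemma 1 gives $\operatorname{rot}Y_0\le d(\pi+2d\Lambda)$.

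Now let $\varepsilon\to0$. The direction of $(X,\varepsilon)$ tends to $(X/|X|,0)$ where $X\ne0$, and to $(0,1)$ where $X=0$. A pointwise limit does not increase total variation. Cut the interval where the accumulated variation of the limit passes a multiple of $\delta$. The two kinds of limiting value are at distance $\sqrt2$, so only one kind occurs on each subinterval. ∎

## 6. THE MAIN LEMMA

Nothing in this section is random. Assume that $B,U,G,c$ are positive, and let $\kappa\ge\max(n,2^{r+1})$ bound the moduli of all entries of $B,U,G,a,c$. Call a set $\beta$ of size $M$ *good* if it is a basis and both $\|E_\beta^{-1}\|$ and $\|(E^*_\nu)^{-1}\|$ are at most $\kappa$.

**LEMMA 3.** *Suppose that every static solution $(y,v)$, at every state, has the following properties.*

(H1) *$|y|\le\kappa|x|$ and $|v|\le\kappa|q|$.*

(H2) *At least $M-r$ coordinates of $y$ exceed $|x|/\kappa$, and at least $N-r$ coordinates of $v$ exceed $|q|/\kappa$.*

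(H3) *A set of size $M$ is good if it contains $M-r$ indices at which $y$ is positive, or if it omits $N-r$ indices at which $v$ is positive.*

*Let an optimal pair of the continuous problems be given, and suppose in addition:*

(H4) *There is no interval on which $y$ vanishes almost everywhere outside a fixed set of fewer than $M$ indices. The same holds for $v$, with $N$ in place of $M$.*

*Then the pair consists of at most $\lceil T\rceil\kappa^{O(r)}$ arcs.*

**PROOF.** We ignore the null set of times at which (4.1) fails. It suffices to treat an interval of length at most $1$.

A *frame* for an open interval is a pair of disjoint index sets $(\beta_0,\nu_0)$ such that:

- throughout the interval, $y_i>0$ for $i\in\beta_0$ and $v_j>0$ for $j\in\nu_0$;
- $\beta_0$ is empty or $M-r\le|\beta_0|\le M$;
- $\nu_0$ is empty or $N-r\le|\nu_0|\le N$.

Every interval has the *empty frame* $(\emptyset,\emptyset)$. A frame is *complete* if $|\beta_0|=M$ and $|\nu_0|=N$. An interval with a complete frame is an arc, by (H3) and $y\cdot v=0$.

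We shall prove that an interval with an incomplete frame can be cut into $\kappa^{O(1)}$ subintervals, each having a strictly larger frame. Each of the two sets can grow at most $r+1$ times, so this proves the lemma.

*Step 1: coordinates.* Let $\Phi$ be the set of indices in neither $\beta_0$ nor $\nu_0$. Put $m=M-|\beta_0|$ and $m^*=N-|\nu_0|$, so that $|\Phi|=m+m^*$. Call $S\subset\Phi$ *admissible* if $|S|=m$ and $\beta_0\cup S$ is good. By (H3) an admissible set exists. Moreover, if the frame is not empty, every subset of $\Phi$ of size $m$ is admissible.

Fix a good basis $\beta$ that contains $\beta_0$ and avoids $\nu_0$. Let $\Gamma_0$ be the block of $\Gamma$ with rows $\beta\setminus\beta_0$ and columns $\nu\setminus\nu_0$. For $u\in\mathbb R^\Phi$ put
$$Pu=u_{\beta\setminus\beta_0}+\Gamma_0u_{\nu\setminus\nu_0},\qquad P^*u=u_{\nu\setminus\nu_0}-\Gamma_0^{\mathsf T}u_{\beta\setminus\beta_0}.$$
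Then $u\cdot u^*=Pu\cdot u^*_{\beta\setminus\beta_0}+u_{\nu\setminus\nu_0}\cdot P^*u^*$, and hence
$$|u\cdot u^*|\le|Pu|\,|u^*|+|u|\,|P^*u^*|.\tag{6.1}$$

Let $\lambda\ge\kappa^2$ be a sufficiently large absolute power of $\kappa$. Then $|Pu|$ and $|P^*u|$ are at most $\lambda\max|u_i|$. Also, for every admissible $S$,
$$|u|\le\lambda\Big(|Pu|+\max_{i\in\Phi\setminus S}|u_i|\Big),\qquad|u|\le\lambda\Big(|P^*u|+\max_{i\in S}|u_i|\Big).\tag{6.2}$$
To obtain the first inequality, extend $u$ by zero on $\nu_0$ and by $-(\Gamma u_\nu)_i$ at each $i\in\beta_0$. The extension satisfies $Eu=E_{\beta\setminus\beta_0}Pu$. Now solve this equation for the coordinates in the good basis $\beta_0\cup S$. The second inequality is symmetric.

Let $\bar y,\bar v$ be the restrictions of $y,v$ to $\Phi$, and put $X=P\bar y$ and $X^*=P^*\bar v$. We have $y_{\nu_0}=0$ and $v_{\beta_0}=0$. Therefore (4.2) and (4.3) give
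$$X=L\theta,\quad|\theta'-A\theta|\le\lambda|\bar y|,\qquad X^*=L^*\varphi,\quad|\varphi'-A^*\varphi|\le\lambda|\bar v|,\tag{6.3}$$
with constant matrices $L,A,L^*,A^*$ of norm at most $\lambda$.

*Step 2: one side is controlled by its state.* We claim that, after exchanging the roles of primal and dual if necessary,
$$|\bar y|\le\lambda^4|X|\quad\text{throughout the interval, and}\quad m\ge1.\tag{6.4}$$
The exchange is legitimate, since (H1)–(H4) and (6.1)–(6.3) are symmetric. For the empty frame, (H1) gives both $|\bar y|\le\lambda|X|$ and $|\bar v|\le\lambda|X^*|$, and the claim follows.

Suppose that the frame is not empty. By (6.2):

(6.5) A unit vector $u\ge0$ with $|Pu|\le\lambda^{-4}$ has more than $m$ coordinates that are at least $1/(2\lambda)$. A unit vector $u^*\ge0$ with $|P^*u^*|\le\lambda^{-4}$ has more than $m^*$ such coordinates.

If vectors of both kinds existed, they would share a large coordinate. Then $u\cdot u^*\ge1/(4\lambda^2)$, whereas (6.1) gives $u\cdot u^*\le2\lambda^{-4}$. So one kind does not exist, and we may take it to be the first. This gives the inequality in (6.4). It also gives $m\ge1$, because $\Phi$ is non-empty and $P=0$ when $m=0$.

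Put $\delta=\lambda^{-20}$. By (6.3), (6.4) and Lemma 2, we can cut the interval into $\kappa^{O(1)}$ parts, on each of which $X$ vanishes identically or has direction constant to within $\delta$. The first alternative would confine $y$ to $\beta_0$, contrary to (H4). Fix one part and put $u(t)=\bar y(t)/|X(t)|$. Then
$$|u(t)|\le\lambda^4,\qquad|Pu(t)|=1,\qquad|Pu(t)-Pu(t')|\le\delta.\tag{6.6}$$

*Step 3: one side is nearly confined to a basis.* After at most one further subdivision, we shall find an admissible $S$ for which one of two statements holds throughout:
$$u_i(t)\le6\lambda^{-5}\quad(i\in\Phi\setminus S),\tag{6.7}$$
$$u^*_i(t)\le6\lambda^{-5}\quad(i\in S).\tag{6.8}$$
In the second statement $u^*=\bar v/|X^*|$, and $P^*u^*$ will be constant to within $\delta$.

CASE 1. *At some time $t_1$ we have $|\bar v|>\lambda^{10}|X^*|$.* The frame is then not empty. Let $e=\bar v(t_1)/|\bar v(t_1)|$. Since $u(t_1)\cdot e=0$, relations (6.1) and (6.6) give
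$$u(t)\cdot e=(u(t)-u(t_1))\cdot e\le\delta+2\lambda^{-6}\le3\lambda^{-6}.$$
By (6.5), fewer than $m$ coordinates of $e$ are smaller than $1/(2\lambda)$. Any set $S\subset\Phi$ of size $m$ containing them satisfies (6.7).

CASE 2. *We have $|\bar v|\le\lambda^{10}|X^*|$ throughout.* Apply Lemma 2 to $\varphi$, and fix one of the resulting $\kappa^{O(1)}$ parts. If $X^*\equiv0$ there, then $v$ is confined to $\nu_0$. By (H4) we then have $m^*=0$, and (6.7) holds with $S=\Phi$.

Otherwise $u^*$ is defined, $|u^*|\le\lambda^{10}$, and $P^*u^*$ is constant to within $\delta$. The vectors $u,u^*$ are non-negative, and they are orthogonal at equal times. Hence, by (6.1),
$$u(t)\cdot u^*(t')\le-\big(u(t)-u(t')\big)\cdot\big(u^*(t)-u^*(t')\big)\le4\lambda^{-10}.$$
Let $\Omega$ be the set of $i$ such that $u_i(t)>2\lambda^{-5}$ for some $t$. For $i\in\Omega$ we have $u^*_i\le2\lambda^{-5}$ at all times. If $|\Omega|\le m$, choose $S\supset\Omega$ of size $m$, and (6.7) holds. If $|\Omega|>m$, choose $S\subset\Omega$ of size $m$, and (6.8) holds.

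Only for the empty frame must we check that $S$ is admissible. In that case (H2) gives $M-r$ coordinates of $u(t)$, and $N-r$ coordinates of $u^*(t)$, that are at least $\kappa^{-2}\ge1/\lambda$. The former lie in $\Omega$, and the latter lie outside it. So (H3) applies to either choice of $S$.

*Step 4: enlarging the frame.* Suppose that (6.7) holds; the case (6.8) is symmetric. By (6.2) and (6.6),
$$|u(t)-u(t')|\le7\lambda^{-4}$$
for all $t,t'$ in the part. Fix a time $t_0$, and consider the indices $i$ with $u_i(t_0)\ge1/\lambda$. They all lie in $S$, and at each of them $y_i$ stays positive throughout the part.

There is at least one such index, since $|Pu(t_0)|=1$. If $\beta_0$ is empty, then $|X|\le\kappa|x|$, and (H2) shows that there are at least $M-r$. Adding these indices to $\beta_0$ gives a strictly larger frame. ∎

## 7. BOUNDEDNESS AND THE ABSENCE OF DEGENERATE INTERVALS

We return to the random data of Theorem 1. Put
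$$Q=\frac{16n^2}{\sigma\eta}.$$
A given entry has modulus below $1/Q$ with probability at most $1/(Q\sigma)$. It has modulus above $Q$ with probability at most $2/Q^2$. Hence
$$\Pr\big(\text{some entry has modulus outside }[1/Q,Q]\big)\le\eta/2.\tag{7.1}$$
Let $\mathcal E$ be the event that all the moduli lie in $[1/Q,Q]$ and that $B,U,G,c$ are positive.

**LEMMA 4.** *On $\mathcal E$, every static solution satisfies $|y|\le Q^{O(1)}|x|$ and $|v|\le Q^{O(1)}|q|$.*

**PROOF.** The vector $x$ is positive. From $Bz\le x$ we get $z_j\le Q\min_lx_l$ for every $j$. Then
$$w_i\min_lx_l\le w\cdot x=q\cdot z\le Q\min_lx_l\sum_j|q_j|.$$
This bounds $w$, and the bounds on the slack variables follow. ∎

**LEMMA 5.** *Outside a null event the following is true. If $\mathcal E$ occurs and some $a_j$ is positive, then every optimal pair, for every $T$, satisfies* (H4).

**PROOF.** Condition on $U$ and $G$. Let $B_1,C_1$ be corresponding $i\times j$ submatrices of $B,C$, with $i>j$. Almost surely $B_1$ is injective. We claim that, almost surely, every solution of $B_1z'=C_1z$ on an interval satisfies $C_1z=0$.

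The values of such a solution span a subspace $\mathcal N$ on which $C_1=B_1A$ for a linear map $A:\mathcal N\to\mathcal N$. Suppose that $A\ne0$. There are two possibilities.

(a) *$A$ has a non-zero eigenvalue.* Then $B_1u=\mu C_1u$ for some complex $u\ne0$ and some complex $\mu$. If $\mu$ is real, we may take $u$ real. The pair $(u,\mu)$, with $u$ taken up to scale, then depends on $j$ parameters and imposes $i$ independent linear conditions on $B_1$. If $\mu$ is not real, the real and imaginary parts of $u$ are independent, because $B_1$ is injective. There are then $2j$ parameters and $2i$ conditions. In both cases $B_1$ lies in a null set.

(b) *$A$ is nilpotent.* Then there is $u$ with $Au\ne0$ and $A^2u=0$. The vector $Au$ lies in $\ker C_1$, and $B_1$ maps it into the range of $C_1$. But $\ker C_1$ has smaller dimension than $\mathbb R^i/\operatorname{range}C_1$. The map that $B_1$ induces between these two spaces is therefore almost surely injective.

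This proves the claim. The same argument applies to the transposed matrices, with time reversed.

Now suppose that $y$ is confined, on an interval, to a set of fewer than $M$ indices. Let $J$ be the activities in this set, and let $I$ be the constraints whose slack lies outside it. Then $|I|>|J|$ and $B_{IJ}z_J=x_I$. Thus $z_J$ is Lipschitz and $B_{IJ}z_J'=C_{IJ}z_J$. The claim gives $C_{IJ}z_J=0$. Since $C$ is positive, $z=0$. Hence $x_I=0$, which is impossible.

If $v$ is confined to fewer than $N$ indices, the same reasoning gives $w=0$, and hence $q\le0$. This contradicts $q_j\ge a_j>0$. ∎

## 8. CONDITIONING OF THE OPTIMAL BASES

It remains to verify (H2) and (H3). There are exponentially many bases, so we must weight each one by the probability that it is optimal. We do this by taking the solution itself as a variable of integration. This device is used for a single finite program by Spielman and Teng [2], [13].

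**LEMMA 6.** *Let $\gamma$ be a normal density on the line with standard deviation $\tau$, and let $\ell$ be an affine function with slope $\ell'$. Then*
$$\int\ell^2\gamma\ge\tau^2\ell'^2,\qquad\sup\ell^2\gamma\le\tau^{-1}\int\ell^2\gamma.$$

**PROOF.** Take the mean to be zero. The integral equals $\ell(0)^2+\tau^2\ell'^2$. By Cauchy's inequality, $\ell(t)^2$ is at most $1+t^2/\tau^2$ times this number. Finally, $(1+t^2/\tau^2)\gamma(t)\le1/\tau$. ∎

A basis $\beta$ is optimal at $(\theta,\varphi)$ exactly when $\theta$ and $\varphi$ belong to the pointed cones
$$\Theta_\beta=\{\theta\ge0:\ E_\beta^{-1}\hat U\theta\ge0\},\qquad\Theta^*_\beta=\{\varphi\ge0:\ (E^*_\nu)^{-1}(\varphi\hat G)\ge0\}.$$

Let $\theta$ generate an extreme ray of $\Theta_\beta$, normalized so that its largest coordinate is $\theta_k=1$. Let $K$ be its support, and let $y$ be the corresponding basic solution. An extreme ray is determined by $r$ independent active constraints. Hence there is $R\subset\beta$ with $|R|=|K|-1\le r$ such that $y_R=0$ and the matrix
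$$\Delta=\big(E_{\beta\setminus R}\;\;\;{-\hat U_{K\setminus k}}\big)$$
is nonsingular. We have
$$\Delta\,\big(y_{\beta\setminus R},\,\theta_{K\setminus k}\big)=\hat U_k.\tag{8.1}$$
An extreme ray $\varphi$ of $\Theta_\beta^*$ gives $v,K^*,k^*,R^*,\Delta^*$ in the same way.

A pair of such rays, with the label $(\beta,K,k,R,K^*,k^*,R^*)$, will be called a *corner*. By (8.1) and its dual, each label belongs to at most one corner. A corner is *$\varepsilon$-bad* if either of the following holds.

(i) Some $y_i$ with $i\in\beta\setminus R$, or some $v_j$ with $j\in\nu\setminus R^*$, is at most $\varepsilon$.

(ii) For some set $\beta'$ of size $M$ with $|\beta'\setminus\beta|\le2r$, the matrix $B_{\beta'}$ has a singular value at most $\varepsilon$.

**LEMMA 7.** *Count corners only when $\mathcal E$ occurs. The expected number of corners is at most $Q^{O(r)}$, and the expected number of $\varepsilon$-bad corners is at most $Q^{O(r)}\varepsilon$.*

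**PROOF.** There are $2^{O(r)}$ choices of $K,k,K^*,k^*$, so we may fix them. The vector $\theta$ will range over the cube in which $\theta_k=1$, the other coordinates in $K$ lie in $[0,1]$, and the rest vanish. The vector $\varphi$ will range over the analogous cube. Both cubes have volume $1$.

Let $\omega$ denote all the data except $\hat U_k$ and $\hat G_{k^*}$. Let $g=g(\omega;\theta,\varphi,y,v)$ be the joint density of the data, evaluated at $\omega$ and at
$$\hat U_k=Ey-\sum_{l\ne k}\theta_l\hat U_l,\qquad\hat G_{k^*}=E^*v-\sum_{l\ne k^*}\varphi_l\hat G_l.\tag{8.2}$$

*Step 1: two changes of variables.* At a fixed state, all basic coordinates of all bases are almost surely non-zero. So almost surely at most one basis is optimal there. The substitution (8.2), with $y_\nu=0$ and $v_\beta=0$, therefore gives
$$\sum_\beta\int_{y_\beta\ge0,\ v_\nu\ge0}\int g\,(\det B_\beta)^2\,d\omega\,dy_\beta\,dv_\nu\le1\tag{8.3}$$
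for every $\theta,\varphi$.

On the other hand, consider the probability that $\mathcal E$ occurs and that a corner with given $\beta,R,R^*$ exists. By (8.1) and its dual, this probability is at most
$$\int\mathbf 1_{\mathcal E}\;g\;|\det\Delta|\,|\det\Delta^*|\;d\omega\,dy_{\beta\setminus R}\,dv_{\nu\setminus R^*}\,d\theta\,d\varphi.\tag{8.4}$$
Here the displayed coordinates of $y$ and $v$ are non-negative, and all others are zero. A further condition on the corner is imposed by inserting its indicator. By Lemma 4 we may restrict the integral to $|y|,|v|\le Q^{O(1)}$. We shall compare (8.4) with (8.3).

*Step 2: the determinants.* Let $D$ range over the minors of $B_\beta$ obtained by deleting at most $r$ rows and equally many columns. There are $n^{O(r)}$ of them.

Expand $\det\Delta$ first along its unit columns, next along its columns from $\hat U$, and last along the remaining rows that are not rows of $B_\beta$. This expresses it as a sum of $n^{O(r)}$ terms. Each term is one of the minors $D$ multiplied by at most $2r$ entries of the data. The same holds for $\det\Delta^*$. Thus, on $\mathcal E$,
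$$|\det\Delta|\,|\det\Delta^*|\le Q^{O(r)}\sum_DD^2.$$

*Step 3: the missing coordinates.* Put $h=Q^{-7}$. Start from a point at which $\mathcal E$ holds, and change at most $2r+1$ coordinates of $(y,v)$ by at most $h$ each. Each of the $n$ entries in (8.2) changes by at most $Q^2h$. Since these entries have modulus at most $Q$ and $1/\sigma\le Q$, the value of $\log g$ changes by at most $1$.

We may therefore bound $g$ by a constant multiple of its average over $y_R\in[0,h]^R$ and $v_{R^*}\in[0,h]^{R^*}$. After doing so we drop $\mathbf 1_{\mathcal E}$. It follows that (8.4) is at most
$$Q^{O(r)}\sum_D\int g\,D^2\;d\omega\,dy_\beta\,dv_\nu\,d\theta\,d\varphi,\tag{8.5}$$
where still $y,v\ge0$ and $|y|,|v|\le Q^{O(1)}$. An indicator that depends only on $B$ passes unchanged from (8.4) to (8.5).

Suppose instead that one specified coordinate in (8.4) is restricted to $[0,\varepsilon]$, where we may assume $\varepsilon\le h$. Average that coordinate over $[0,h]$ as well. We then obtain (8.5) with the additional factor $\varepsilon/h$.

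*Step 4: integration over $B$.* Fix all variables in (8.5) except $B$. By (8.2), $-2\sigma^2\log g$ is a quadratic function of $B$ whose leading part is
$$\sum_{i,j}B_{ij}^2+|Bz|^2+|wB|^2.$$
So along any line in the space of matrices, parametrized by arc length, $g$ is proportional to a normal density with standard deviation at least $Q^{-O(1)}$.

Let $D_1$ arise from $D$ by restoring row $i$ and column $j$. Then $D_1$ is affine in $B_{ij}$ with slope $\pm D$. Lemma 6 gives $\int gD^2\,dB\le Q^{O(1)}\int gD_1^2\,dB$. After at most $r$ such steps,
$$\int g\,D^2\,dB\le Q^{O(r)}\int g\,(\det B_\beta)^2\,dB.\tag{8.6}$$

Next fix $\beta'$. If $B_{\beta'}$ has a singular value at most $\varepsilon$, then one of its columns lies within $n\varepsilon$ of the span of the others. Fix the other columns, choose a unit vector orthogonal to them, and move the given column in that direction. Along this line $D$ is affine, and the event is confined to an interval of length $2n\varepsilon$. Applying Lemma 6 and summing over the columns, we get
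$$\int\mathbf 1\{s_{\min}(B_{\beta'})\le\varepsilon\}\,g\,D^2\,dB\le Q^{O(1)}\varepsilon\int g\,D^2\,dB,\tag{8.7}$$
where $s_{\min}$ is the least singular value.

*Step 5: summation.* For each $\beta$ there are $n^{O(r)}$ choices of $R,R^*,D,\beta'$ and of the specified coordinate. Substitute (8.6) in (8.5), sum over $\beta$, and apply (8.3). This bounds the expected number of corners by $Q^{O(r)}$. For corners with property (i) we gain the factor $\varepsilon/h$ from Step 3. For those with property (ii) we gain the factor $Q^{O(1)}\varepsilon$ from (8.7). ∎

**LEMMA 8.** *Let $0<\varepsilon\le1$. If $\mathcal E$ occurs and no corner is $\varepsilon$-bad, then* (H2) *and* (H3) *hold with $\kappa=Q^{O(1)}/\varepsilon$.*

**PROOF.** Let $(y,v)$ be a static solution at $(\theta,\varphi)$. By Lemma 4 the primal optimal set is a polytope, so $y$ is a convex combination of at most $n$ of its vertices. Every optimal vertex is the basic solution of some optimal basis. Indeed, the simplex method with an anticycling rule, started at that vertex, makes only degenerate pivots.

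Take a vertex of weight at least $1/n$, with optimal basis $\beta$. The vector $\theta$ is a non-negative combination of at most $r+1$ normalized extreme rays of $\Theta_\beta$. One of the coefficients is at least $\max_l\theta_l/(r+1)$. That ray, paired with any extreme ray of $\Theta_\beta^*$, forms a corner. If $y^\circ$ is its basic solution, then
$$y\ge\frac{\max_l\theta_l}{n(r+1)}\,y^\circ.$$
At least $M-r$ coordinates of $y^\circ$ exceed $\varepsilon$, and $|x|\le Q^{O(1)}\max_l\theta_l$. This proves (H2) for $y$. The proof for $v$ is the same.

Now let $\beta$ be any basis optimal at this state. By (H2), its dual solution is positive at $N-r$ or more indices of $\nu$, and $y$ vanishes at all of these. So at most $r$ positive coordinates of $y$ lie outside $\beta$. A set $\beta'$ of size $M$ that contains $M-r$ indices at which $y$ is positive therefore satisfies $|\beta'\setminus\beta|\le2r$. By symmetry, so does a set that omits $N-r$ indices at which $v$ is positive.

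The basis $\beta$ has a corner, and that corner is not bad. Hence $\|B_{\beta'}^{-1}\|\le1/\varepsilon$. The matrices $E_{\beta'}$ and $E^*_{\nu'}$ are block triangular, with diagonal blocks $B_{\beta'}$ or its transpose, and $\pm I$. Their inverses thus have norm at most $Q^{O(1)}/\varepsilon$, which is (H3). ∎

## 9. PROOF OF THE THEOREM

Choose $\varepsilon=Q^{-O(r)}$ so small that the second expectation in Lemma 7 is at most $1/Q$. Exclude three events:

- the event in (7.1);
- the null event of Lemma 5;
- the event that $\mathcal E$ occurs and some corner is $\varepsilon$-bad.

Their total probability is at most $\eta/2+1/Q\le\eta$, and none of them depends on $T$.

Suppose that $B,U,G,c$ are non-negative. Then $\mathcal E$ occurs, and Tyndall's theorem supplies optimal solutions. No entry of $a$ is zero. If all are negative, then $z=0$ and $w=0$ are the only optimal solutions, and there is a single arc.

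Otherwise Lemmas 4, 5 and 8 show that every optimal pair satisfies (H1)–(H4), with $\kappa=Q^{O(r)}$. By Lemma 3 it consists of at most
$$\lceil T\rceil Q^{O(r^2)}=\lceil T\rceil\Big(\frac n{\sigma\eta}\Big)^{O(r^2)}$$
arcs.

Finally, let $z^1$ and $z^2$ both be optimal. Their average, with any optimal $w$, forms an optimal pair. On each of its finitely many arcs, the non-negative vectors $y^1$ and $y^2$ both vanish outside the basis of that arc. By (4.2) and (4.3), their states $\theta^1$ and $\theta^2$ satisfy the same succession of linear differential equations, with the same initial value. So $\theta^1=\theta^2$, and hence $z^1=z^2$. The same argument, run backward from $T$, shows that $w$ is unique. ∎

## 10. RELATED RESULTS

Theorem 1 counts a basis each time that it recurs. The number of different bases satisfies a smaller bound, which does not involve the horizon.

**THEOREM 2.** *Assume Hypotheses I and II, and let $0<\eta<1$. The following holds outside an event of probability at most $\eta$. If $B,U,G,c$ are non-negative, then at most $(n/(\sigma\eta))^{O(r)}$ different bases occur on the arcs of optimal pairs, for all horizons together.*

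**PROOF.** The basis of an arc is optimal at some state, so it has a corner. Apply (7.1), the first assertion of Lemma 7, and Markov's inequality. ∎

Letting $\eta$ tend to zero in Theorem 1 gives the following.

**COROLLARY.** *Under Hypotheses I and II it is almost surely true that, if $B,U,G,c$ are non-negative, then for every $T$ the optimal pair is unique and consists of finitely many arcs.*

For fixed $r$, Theorem 1 is a polynomial tail bound of the kind by which Beier and Vöcking [14] define polynomial smoothed complexity. We have not bounded the expected number of arcs. Nor have we bounded the running time of a method that finds them; the theorem concerns the size of the solution that a continuous simplex method has to produce. The exponent also grows with the number of capital goods, and we do not know whether it can be made independent of $r$.
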